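# The price of skepticism in averages of experiments with unequal precisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical averages allow for unknown systematic effects by adding a common variance $\tau^2$ to all quoted variances, which takes weight away from the best experiments. We ask how much accuracy must be lost because $\tau$ is unknown. For independent Gaussian measurements and shifts, and for every list of quoted errors, we determine the smallest worst-case ratio of the mean squared error to that attainable with known $\tau$, up to a universal factor. One explicit hyper-prior attains this ratio up to a constant. It is that of Erler and Ferro-Hernández with fixed $\alpha>6$, except that the geometric mean of the total variances is replaced by the smallest one. The posterior mean under the original prior and the PDG central value can each miss the optimum by an unbounded factor.

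## 1 Introduction

Anyone who averages measurements must decide how far to trust the quoted errors. If they are right, inverse-variance weighting gives the most accurate result. If each experiment also has an overlooked systematic shift, the same weighting relies too much on the most precise ones.

The Particle Data Group (PDG) keeps the weighted mean and rescales only its error [1]. Erler and Ferro-Hernández [2] proposed instead a Bayesian hierarchical model, in which the shifts have a common unknown variance $\tau^2$. They point out as a drawback that precise experiments are the ones that lose most. They also observe that a measurement is most vulnerable when nothing checks it. How much of this loss is unavoidable, and how does it depend on the available checks?

We compare the mean squared error of an average with the variance one could achieve if $\tau$ were known, and call the worst ratio over all $\tau$ the *price* of the average. Let the quoted errors be $0<\sigma_1\le\dots\le\sigma_N$, with $N\ge2$, and define

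$$
V_k=\Big(\sum_{i\ge k}\sigma_i^{-2}\Big)^{-1},\qquad L=\ln\frac{V_2}{V_1}=\ln\frac1{1-p},\qquad n(t)=\sum_{i=1}^N\frac{t}{\sigma_i^2+t}. \tag{1}
$$

Here $p=V_1/\sigma_1^2$ is the weight of the best experiment in the ordinary average, and $n(\tau^2)$ is an effective number of experiments limited by the unknown shifts. We set $V_3=\infty$ if $N=2$. The answer is governed by

$$
F=\sup_{V_2\le v\le V_3}\sqrt{\frac{V_2}{v}}\;n(Lv). \tag{2}
$$

For independent Gaussian errors and shifts we prove the following.

1. For every list of errors, the lowest possible price lies between two universal positive multiples of $1+F$.
2. For fixed $\alpha>6$, the posterior mean under the hyper-prior $(\sigma_1^2+\tau^2)^{-\alpha/2}d\tau^2$ attains the lowest price up to a factor depending only on $\alpha$.
3. Neither the PDG central value nor the posterior mean under the prior of Ref. [2] has this property.
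4. Over all lists with a given $p$, the supremum of the lowest price exceeds one by an amount of order $L$. As $p\to1$ it is asymptotic to $c_*L$, where $c_*\approx0.428$.

Skepticism is therefore cheap unless one experiment carries almost all the weight. Even then, a single sufficiently good control measurement keeps the price bounded. All our statements concern central values, not the coverage of error bars.

The model is also the standard one of meta-analysis [3]. The closest work is that of Rukhin [4,5], whose representation of the risk we use. With a different normalization of the risk, he treats two studies and finds the minimax value in the limit of equal errors. Ref. [6] studies a ratio like ours for two estimators, one of which may be biased. We know of no earlier matching bounds for arbitrary lists of errors.

The next section sets up the model, and Section 3 treats the existing prescriptions. Sections 4 to 6 prove the bounds, which are followed by examples and a comparison with other work.

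## 2 The hierarchical model

### 2.1 The price of an average

Write $t=\tau^2$. The parameters $\theta_i$ are independent Gaussians with mean $\mu$ and variance $t$, and $y_i$ measures $\theta_i$ with an independent Gaussian error of known variance $\sigma_i^2$. For known $t$ one would use

$$
\hat\mu_t=\frac1{W(t)}\sum_i w_iy_i,\qquad w_i=\frac1{\sigma_i^2+t},\qquad W(t)=\sum_iw_i,
$$

which has variance $1/W(t)$. The PDG central value is $\hat\mu_0$, with weights $p_i=V_1/\sigma_i^2$.

By an *average* we mean any measurable function $\delta(y)$ that increases by a constant when that constant is added to all the $y_i$. Its price, and the lowest price for the given errors, are

$$
R(\delta)=\sup_{t\ge0}W(t)\,E(\delta-\mu)^2,\qquad R^*=\inf_\delta R(\delta).
$$

The mean $\hat\mu_t$ is uncorrelated with all differences $y_i-y_k$, hence independent of them. Since $\delta-\hat\mu_t$ depends only on these differences,

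$$
W(t)\,E(\delta-\mu)^2=1+W(t)\,E(\delta-\hat\mu_t)^2. \tag{3}
$$

In particular $R^*\ge1$.

The function $n(t)=tW(t)$ increases, while $n(t)/t$ decreases. Moreover $n(t)\le2+t/V_3$, so that

$$
F\le2+L\sqrt{V_2/V_3}\le2+L. \tag{4}
$$

### 2.2 The hyper-prior

The prior for $\mu$ is always flat. The hyper-prior of Ref. [2] is

$$
\prod_{i=1}^N(\sigma_i^2+t)^{-\alpha/(2N)}\,dt. \tag{5}
$$

We will compare it with

$$
(\sigma_1^2+t)^{-\alpha/2}\,dt,\qquad\alpha>6, \tag{6}
$$

and denote the posterior mean of $\mu$ under Eq. (6) by $\delta_\alpha$. The two priors agree for equal errors, so the results of Ref. [2] for that case are unchanged. The condition $\alpha>6$ is the one imposed there to obtain a finite prior variance.

### 2.3 Independent residuals

Following Ref. [4], diagonalize $\mathrm{diag}(\sigma_i^2)$ as a quadratic form on the vectors whose components sum to zero. Let $\lambda_1\le\dots\le\lambda_{N-1}$ be the eigenvalues, and $z_j$ the components of $y$ along orthonormal eigenvectors. The $z_j$ are independent centered Gaussians with variances $\lambda_j+t$, and

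$$
\sigma_j^2\le\lambda_j\le\sigma_{j+1}^2,\qquad \lambda_1\le\sigma_1^2+V_2=\sigma_1^2e^L. \tag{7}
$$

The first relation is Cauchy interlacing. The second follows from the trial vector $(1,-V_2/\sigma_2^2,\dots,-V_2/\sigma_N^2)$, whose norm is at least one.

The covariance $b_j$ of $z_j$ with the unweighted mean $\bar y$ does not depend on $t$. Regressing $\bar y$ on the $z_j$ gives, for all $t>-\sigma_1^2$,

$$
\hat\mu_t=\bar y-\sum_j\frac{b_jz_j}{\lambda_j+t},\qquad
\frac1{W(t)}=\frac{\sum_i\sigma_i^2}{N^2}+\frac tN-\sum_j\frac{b_j^2}{\lambda_j+t}. \tag{8}
$$

Now fix the true $t\ge0$, and put

$$
\xi_j=\frac{z_j}{\sqrt{\lambda_j+t}},\qquad a_j=\frac{W(t)b_j^2}{\lambda_j+t}.
$$

Consider an average $\delta=\bar y-\sum_jb_jz_j\omega_j$, where the $\omega_j$ are bounded functions of $z_1^2,\dots,z_{N-1}^2$. The cross terms in Eq. (3) vanish by sign symmetry, leaving the master formula

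$$
W(t)E(\delta-\mu)^2=1+\sum_ja_jE\Big[\xi_j^2\big((\lambda_j+t)\omega_j-1\big)^2\Big]. \tag{9}
$$

### 2.4 Sum rules

Define

$$
x=\sigma_1^2+t,\qquad\kappa^2=x^2\sum_iw_i^2\ge1,\qquad h=x/\kappa.
$$

The coefficients in Eq. (9) obey

$$
\sum_j\frac{a_j}{(\lambda_j+t)^2}\le\frac p{h^2}, \tag{10}
$$

$$
\sum_ja_j\frac t{\lambda_j}\le p\kappa^2,\qquad \sum_ja_j\frac x{\lambda_j}\le1, \tag{11}
$$

$$
\sum_ja_j\frac{t^2}{\lambda_j^2}\le n(t). \tag{12}
$$

To see this, note that each $xw_i$ is nondecreasing in $t$. Hence $w_i/W\le1/(xW)\le p$ and $p_i\le p\,xw_i$. By Eq. (8), the sum in Eq. (10) equals

$$
-\tfrac12W\,(1/W)''\le\frac{W''}{2W}=\frac{\sum_iw_i^3}{W}\le p\sum_iw_i^2.
$$

For $-\sigma_1^2<s\le t$, Eq. (8) also gives

$$
\sum_ja_j\frac{t-s}{\lambda_j+s}\le1-\frac{W(t)}{W(s)}.
$$

At $s=0$ the right side is $\sum_ip_i\,tw_i\le p\kappa^2$. Letting $s\downarrow-\sigma_1^2$ gives the second part of Eq. (11). Finally, Eq. (9) for $\delta=\hat\mu_0$ shows that the sum in Eq. (12) equals $W(t)(V_1+t\sum_ip_i^2)-1\le tW(t)$.

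## 3 The existing prescriptions

### 3.1 The PDG central value

The variance of $\hat\mu_0$ is $V_1+t\sum_ip_i^2$. By concavity,

$$
W(t)=\sum_i\frac{p_i}{V_1+tp_i}\le\frac1{V_1+t/N}.
$$

Since $N\sum_ip_i^2\ge1$, the product of these two quantities is at most $N\sum_ip_i^2$. It tends to this value as $t\to\infty$. Thus,

> **Result 1.** The price of the PDG central value is exactly $N\sum_ip_i^2$.

### 3.2 The original hyper-prior

Take $\alpha\ge0$ and $N+\alpha>4$, so that the posterior mean $\delta$ under Eq. (5) exists. Let $\sigma_1=\dots=\sigma_k=\epsilon\to0$, where $1\le k<N$ and the other errors are fixed. Constants in this subsection may depend on the fixed quantities.

Suppose that in truth $\mu=\tau=0$. We may then write $y_i=\epsilon\zeta_i$ for $i\le k$, with standard Gaussians $\zeta_i$ that do not depend on $\epsilon$. Let $m$ be the mean of these $k$ measurements, and put $\beta=1+\alpha/N$ and $b=(k\beta-1)/2\geq 0$. Since $1/W\le\epsilon^2+t$, the unnormalized posterior density of $t$ satisfies

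$$
q_\epsilon(t)=W^{-1/2}e^{-\frac12\sum_iw_i(y_i-\hat\mu_t)^2}\prod_iw_i^{\beta/2}
\le C(\epsilon^2+t)^{-b}(1+t)^{-(N-k)\beta/2}.
$$

Therefore $\int q_\epsilon\,dt\le CA_\epsilon$, where $A_\epsilon=1+\int_0^1(\epsilon^2+t)^{-b}dt$. For $b<3/2$ we have $\epsilon A_\epsilon\to0$, and for $b<1$ the quantity $A_\epsilon$ is bounded.

For each outcome, $|\hat\mu_t-m|$ is at most a fixed multiple of $\min(1,\epsilon^2+t)$. If $b<3/2$, dominated convergence shows that $\int(\hat\mu_t-m)q_\epsilon\,dt$ has a limit. The limit is positive on the event that $y_i>0$ for all $i>k$. Since $A_\epsilon m\to0$, on this event $\liminf A_\epsilon\delta>0$.

Fatou's lemma now gives $E\delta^2\ge cA_\epsilon^{-2}$ for small $\epsilon$, while $W(0)\ge\epsilon^{-2}$. Thus,

> **Result 2.** Let $\alpha\ge0$ and $N+\alpha>4$. Suppose that $k$ experiments, $1\le k<N$, have error $\epsilon\to0$ and the other errors are fixed. If $k(1+\alpha/N)<4$, the price of the posterior mean under Eq. (5) diverges. If $k(1+\alpha/N)<3$, it grows at least as $\epsilon^{-2}$.

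For $\alpha=6$, the value used for the neutron lifetime in Ref. [2], divergence occurs with two equally precise leading experiments whenever $N\ge7$.

## 4 The unavoidable price

A precise experiment must be believed whenever the data resemble an outcome without shifts. We now bound the damage done when shifts produce such data, using the change of measure of Brown and Low [7].

Let $\delta$ have price $R$. Fix a finite $v\in[V_2,V_3]$, and take $\mu=0$ and $t=Lv/11$. Write $\theta_i=\sqrt t\,\zeta_i$, and consider the event

$$
\mathcal G=\{\zeta_1\ge1,\ \chi^2_\theta\le L\},\qquad \chi^2_\theta=\sum_{i\ge2}\frac{(\theta_i-\theta_1)^2}{\sigma_i^2}.
$$

Condition on a value $\zeta_1\in[1,2]$. With probability at least $c\sqrt{V_2/v}$ we have $|\zeta_2-\zeta_1|\le\sqrt{V_2/v}$. The term $i=2$ is then at most $L/11$, because $V_2\le\sigma_2^2$. The remaining terms are conditionally independent of it, and their sum has mean at most $5t/V_3\le5L/11$. That sum is at most $10L/11$ with probability at least $1/2$. Hence

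$$
P(\mathcal G)\ge c\sqrt{V_2/v},
$$

with a universal $c>0$.

Given $\theta\in\mathcal G$, compare the law of $y$ with its law for $\mu=\theta_1$ and $\tau=0$. Under the latter, $E(\delta-\theta_1)^2\le RV_1$, and the likelihood ratio has second moment $e^{\chi^2_\theta}$. By the Cauchy–Schwarz inequality,

$$
E\big[|\delta-\theta_1|\,\big|\,\theta\big]\le\sqrt{RV_1e^L}=\sqrt{RV_2}.
$$

There are two cases.

(1) If $RV_2>t/4$, then $R>L/44$. Equation (4) and $R\ge1$ give $F\le46R$.

(2) If $RV_2\le t/4$, then $E[\delta\,|\,\theta]\ge\sqrt t/2$ on $\mathcal G$. Consequently,

$$
R\ge\tfrac14\,tW(t)P(\mathcal G)\ge\frac c{44}\sqrt{V_2/v}\;n(Lv).
$$

Taking the supremum over $v$ and using $R\ge1$, we find:

> **Result 3.** There is a universal $c>0$ such that $R^*\ge c(1+F)$ for every list of errors.

## 5 The price of the modified hyper-prior

In this section $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between lines. We put $\gamma=\alpha/2-1>2$.

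We label each value of the hyper-parameter by the total variance of the best experiment. The true value is $x$, and a competing value is $u\ge x_0=\sigma_1^2$. With $\ell_j=\lambda_j-x_0\ge0$, the residual $z_j$ has variance $\ell_j+u$ under $u$. We write $f_u$, $P_u$ and $E_u$ for the corresponding density, law and expectation of $z$. The posterior of $u$ is proportional to $f_u(z)u^{-\gamma-1}$.

Let $z$ have law $P_x$, and draw $U$ from its posterior. The symbols $P$ and $E$ refer to this joint law, and $E[\,\cdot\,;\mathcal A]$ denotes expectation restricted to an event $\mathcal A$. By Eq. (8), $\delta_\alpha$ has $\omega_j=E[(\ell_j+U)^{-1}|z]$, which depends only on the squared residuals. Equation (9) and Jensen's inequality give

$$
W(t)E(\delta_\alpha-\mu)^2\le1+\sum_ja_jE[\xi_j^2r_j^2],\qquad r_j=\frac{x-U}{\ell_j+U}. \tag{13}
$$

We will split this expectation according to the event $D=\{U<x/2\}$.

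### 5.1 Two probability bounds

Let $\mathcal A$ be an event in the variables $(z,u)$, with sections $\mathcal A_u$, and let $\Pi(z)$ be its posterior probability. Put

$$
g(z)=\frac1h\int_{x_0}^\infty f_u(z)\Big(\frac xu\Big)^{\gamma+1}du.
$$

For $0<\rho<1$ and $q=1/(1-\rho)$, Hölder's inequality gives

$$
P(\mathcal A)\le\int f_x\Pi^\rho\le\Big(\int g\,\Pi\Big)^\rho\Big(\int f_x^qg^{1-q}\Big)^{1-\rho}.
$$

Since $h\le x$, the function $g$ is at least $2^{-\gamma-1}$ times the mean of $f_u$ over $[x,x+h]$. For $u$ in this interval, the numbers $\epsilon_j=(u-x)/(\ell_j+x)$ are nonnegative, and $\sum_j\epsilon_j^2\le1$ by interlacing. Therefore

$$
\int f_x^qf_u^{1-q}=\prod_j\frac{(1+\epsilon_j)^{q/2}}{(1+q\epsilon_j)^{1/2}}\le\prod_je^{q^2\epsilon_j^2/4}\le e^{q^2/4}.
$$

By convexity of the power $1-q$, the last factor in Hölder's inequality is bounded. We obtain

$$
P(\mathcal A)\le C_\rho\left[\frac1h\int_{x_0}^\infty P_u(\mathcal A_u)\Big(\frac xu\Big)^{\gamma+1}du\right]^\rho. \tag{14}
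$$

We also need a statistic $\hat u$ that separates $x$ from its competitors. It is used only in the proof and may depend on $x$. We claim that it can be chosen so that, for all $u\ge x_0$ and $s\ge0$,

$$
P_u\big(|\hat u-u|\ge s\max(u,x)/\kappa\big)\le Ce^{-cs}. \tag{15}
$$

Let $J=\sum_jx^2/(\ell_j+x)^2$, which is at least $\kappa^2-1$ by interlacing. If $J<1$, then $\kappa^2<2$ and $\hat u=x$ suffices. Otherwise $J\ge\kappa^2/2$, and we take

$$
\hat u=\frac1J\sum_j\frac{x^2(z_j^2-\ell_j)}{(\ell_j+x)^2}.
$$

Under $P_u$ we have $\hat u-u=\sum_jc_j(\zeta_j^2-1)$, with independent standard Gaussians $\zeta_j$ and $\sum_jc_j^2\le2\max(u,x)^2/\kappa^2$. Equation (15) follows from Markov's inequality and the bound $Ee^{s(\zeta^2-1)}\le e^{2s^2}$ for $|s|\le1/4$.

### 5.2 Overestimates and mild underestimates

For $s>0$, apply Eq. (14) to

$$
\mathcal A=\{u\ge x/2,\ |u-x|>s,\ |\hat u-x|\le s/2\}.
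$$

On this event $|\hat u-u|\ge|u-x|/2$ and $\max(u,x)\le2u$. Equation (15) therefore implies

$$
P_u(\mathcal A_u)\le C\left(\frac{hu}{x|u-x|}\right)^{\gamma+1}.
$$

The bracket in Eq. (14) is then at most $C(h/s)^\gamma$. Adding $P_x(|\hat u-x|>s/2)\le Ce^{-cs/h}$ gives

$$
P(U\ge x/2,\ |U-x|>s)\le C_\rho(h/s)^{\rho\gamma}.
$$

Choose $\rho$ with $\rho\gamma>2$. Then $1_{D^c}|U-x|/h$ has a bounded moment of some order above two, and Hölder's inequality gives $E[\xi_j^2(U-x)^2;D^c]\le Ch^2$. On $D^c$ we have $|r_j|\le2|U-x|/(\ell_j+x)$. By Eq. (10),

$$
\sum_ja_jE[\xi_j^2r_j^2;D^c]\le Cp. \tag{16}
$$

### 5.3 Severe underestimates

Put $K=\ln(x/U)$ and $B=\{\hat u\ge3x/4\}$. By Eq. (15), for some $c_0>0$,

$$
P_x(B^c)\le Ce^{-c_0\kappa},\qquad P_u(B)\le Ce^{-c_0\kappa}\quad(u<x/2). \tag{17}
$$

Suppose that a function $G(z,u)$ satisfies $E_ue^{G(z,u)}\le C$ for all $x_0\le u<x/2$. For $s\ge0$, the event

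$$
\mathcal A=\{u<x/2,\ G>2(\gamma+1)\ln(x/u)+s\}
$$

has $P_u(\mathcal A_u)\le C(u/x)^{2\gamma+2}e^{-s}$. By Cauchy–Schwarz and Eq. (17),

$$
P_u(\mathcal A_u\cap B)\le C(u/x)^{\gamma+1}e^{-s/2-c_0\kappa/2}.
$$

Equation (14) with $\rho=1/2$ yields

$$
P(\mathcal A)\le C\sqrt\kappa\,e^{-s/2},\qquad P(\mathcal A\cap B)\le C\sqrt\kappa\,e^{-s/4-c_0\kappa/4}.
$$

Also $P(\mathcal A\cap B^c)\le\sqrt{P(\mathcal A)P(B^c)}$. Adding the two pieces gives $P(\mathcal A)\le Ce^{-s/4}$, uniformly in $\kappa$.

Call a nonnegative variable *tame* if its fourth moment is at most $C$. We have shown that for every such $G$ there is a tame $Y$ with

$$
G(z,U)\le2(\gamma+1)K+Y\qquad\text{on }D. \tag{18}
$$

Let $Z_j=z_j^2/(\ell_j+U)$. Taking $G=z_j^2/[4(\ell_j+u)]$, for which $E_ue^G=\sqrt2$, gives tame variables $Y_j$ with

$$
Z_j\le C(K+Y_j)\qquad\text{on }D. \tag{19}
$$

Conversely, the first residual controls $K$. Since $Z_1/\xi_1^2=(\ell_1+x)/(\ell_1+U)$,

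$$
K\le\ln Z_1-\ln\xi_1^2+\ln(1+\ell_1/U).
$$

On $D$, Eq. (19) gives $\ln Z_1\le C+(K+Y_1)/2$. The last logarithm is at most $L$ by Eq. (7), and at most $\ln2$ if $U\ge\ell_1$. With the tame variable $\Xi=1+Y_1+|\ln\xi_1^2|$, we conclude that

$$
K\le C\big(\Xi+L\,1_{\{U<\ell_1\}}\big)\qquad\text{on }D. \tag{20}
$$

On $D$ we also have $0\le r_j\le t/\lambda_j$ and $\xi_j^2r_j\le Z_j$. By Eq. (11), every event $D'\subseteq D$ satisfies

$$
\sum_ja_jE[\xi_j^2r_j^2;D']\le\min(1,p\kappa^2)\max_jE[Z_j;D']. \tag{21}
$$

We apply this first to $D'=D$.

(1) For $L\ge1$, Eqs. (19) and (20) bound the right side by $CL$.

(2) For $L<1$, the variables $K1_D$ and $Z_j1_D$ are tame. By Eq. (17), we may use $G=c_0\kappa1_B$ in Eq. (18). It follows that $\kappa$ is bounded by a tame variable on $D\cap B$. Hence $P(D)\le C\kappa^{-4}+P(B^c)\le C\kappa^{-4}$. Cauchy–Schwarz gives $E[Z_j;D]\le C\kappa^{-2}$, so the right side of Eq. (21) is at most $Cp$.

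Since $p\le L$, combining these cases with Eqs. (13) and (16) gives:

> **Result 4.** For $\alpha>6$ and every list of errors, $R(\delta_\alpha)\le1+C_\alpha L$, where $C_\alpha$ depends only on $\alpha$.

### 5.4 Optimality for every list of errors

We now replace $L$ by $1+F$. By Result 4 we may assume $L\ge3$. Let $t_*$ solve $n(t_*)=L$, with $t_*=\infty$ if $N\le L$. Since $n(t)\le1+t/V_2$, Eq. (7) gives $t_*\ge2V_2\ge2\ell_1$. Define

$$
t'=\min(t,t_*),\qquad x'=x_0+t',\qquad \Delta(u)=\sum_j\frac{z_j^2}{\ell_j+u}\,\frac{x'-u}{\ell_j+x'}.
$$

For $x_0\le u\le x'$, the variable $\Delta(u)$ is under $P_u$ a weighted sum of independent $\chi^2_1$ variables. The weights lie in $[0,1]$, and by interlacing their sum is at most $n(t')\le L$. Thus $E_ue^{\Delta(u)/4}\le e^{L/2}$. The same holds for $u>x'$, where $\Delta(u)\le0$. Equation (18) with $G=\Delta/4-L/2$, followed by Eq. (20), gives a tame $Y'$ such that

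$$
\Delta(U)\le C(L+\Xi+Y')\qquad\text{on }D.
$$

On $D\cap\{U<\ell_1\}$ we have $U\le x'/2$, $\ell_j+U\le2\lambda_j$ and $z_j^2/(\ell_j+x')\ge\xi_j^2$. On this event, with $X=\sum_j\xi_j^2/\lambda_j$,

$$
t'X\le4\Delta(U)\le C_1(L+\Xi+Y'), \tag{22}
$$

where $C_1$ is now a fixed constant. Let $H=\{t'X\le2C_1L\}$. This is the event that the shifts go unnoticed.

On $D\setminus H$, either $U\ge\ell_1$, or Eq. (22) gives $L\le\Xi+Y'$. In both cases $K\le C(\Xi+Y')$ by Eq. (20). Equations (19) and (21) show that this event contributes at most $C$ to Eq. (13).

The contribution of $D\cap H$ is at most $C[1+n(t')P(H)]$, as we see in two cases.

(1) If $t\ge t_*$, then $n(t')=L$. Equations (19) and (20) give $E[Z_j;D\cap H]\le C[1+LP(H)]$, and Eq. (21) applies.

(2) If $t<t_*$, we use $0\le r_j\le t/\lambda_j$. The indicator of $H$ is nonincreasing in $\xi_j^2$ when the other residuals are fixed, so $E[\xi_j^2;H]\le P(H)$. Equation (12) bounds the contribution by $n(t)P(H)$.

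It remains to estimate $P(H)$. With $v=t'/L$, interlacing gives

$$
P(H)\le e^{C_1}Ee^{-vX/2}\le e^{C_1}\prod_{i\ge2}\Big(1+\frac v{\sigma_i^2}\Big)^{-1/2}.
$$

The linear term of $\prod_{i\ge2}(1+v/\sigma_i^2)$ is $v/V_2$. Its quadratic term is at least $v^2/(2V_2V_3)$, because removing any one term from $\sum_{i\ge2}\sigma_i^{-2}$ leaves at least $1/V_3$. Hence

$$
P(H)\le C\min\Big\{1,\ \sqrt{V_2/v},\ \sqrt{V_2V_3}/v\Big\}.
$$

For $v<V_2$, use the first entry and $n(Lv)\le n(LV_2)$. For $V_2\le v\le V_3$, use the second. For $v>V_3$, use the third and $n(Lv)\le(v/V_3)\,n(LV_3)$. In each case $n(t')P(H)\le CF$. Together with Eq. (16) and Result 3, this proves our main result.

> **Result 5.** Let $\alpha>6$. For every $N\ge2$ and every list of positive errors,
> $$c\,(1+F)\le R^*\le R(\delta_\alpha)\le C_\alpha(1+F),$$
> where $c>0$ is universal and $C_\alpha$ depends only on $\alpha$.

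## 6 The worst case at a given weight

Let $\bar R(p)$ be the supremum of $R^*$ over all $N$ and all lists of errors with largest weight $p$. For a standard Gaussian $\zeta$, define

$$
I(a)=E[\zeta^2;|\zeta|\le a],\qquad c_*=2\max_{a>0}\frac{I(a)}{a^2}\approx0.428.
$$

The maximum occurs at $a\approx1.37$.

### 6.1 One experiment against many

Take $\sigma_1^2=(1-p)/p$ and a large number $M$ of further experiments with $\sigma_i^2=M$. Then $V_2=1$ and $V_1=e^{-L}$. Fix $a,\eta>0$, and let the true value be $t=\eta/p$.

Let $d$ be the difference between $y_1$ and the mean of the other measurements. Its variance is $1/p$ at $\tau=0$ and $(1+\eta_M)/p$ at the true value, where $\eta_M=\eta(1+1/M)$. The $M-1$ orthonormal contrasts among the other measurements are independent of $d$, and their variances change from $M$ to $M+t$. Their log-likelihood ratio has mean and variance $O(1/M)$, so their likelihood ratio tends to one in probability.

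Let $\mathcal G$ be the event that this ratio is at most two and that $d^2\le a^2(1+\eta_M)/p$. On $\mathcal G$ we have $f_x\le2e^{a^2\eta_M/2}f_{x_0}$. For an average of price $R$, apply Eq. (3) at both values of $\tau$. Minkowski's inequality gives

$$
E[(\hat\mu_0-\hat\mu_t)^2;\mathcal G]^{1/2}\le\sqrt{R-1}\,\Big[\big(2e^{a^2\eta_M/2}V_1\big)^{1/2}+W(t)^{-1/2}\Big].
$$

The difference $\hat\mu_0-\hat\mu_t$ is a multiple of $d$. As $M\to\infty$, its coefficient tends to $p\eta/(1+\eta)$, and $W(t)$ tends to a limit larger than one. Therefore

$$
\bar R(p)-1\ge\frac{p\,\eta^2}{1+\eta}\;\frac{I(a)}{\big(1+\sqrt2\,e^{a^2\eta/4-L/2}\big)^2}. \tag{23}
$$

The choice $a=\eta=1$ gives $\bar R-1\ge cp$, which is of order $L$ when $L$ is bounded. For $L\to\infty$, take the maximizing $a$ and $\eta=2(1-\epsilon)L/a^2$, with $0<\epsilon<1$. The right side of Eq. (23) is then $(1-\epsilon+o(1))\,c_*L$.

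### 6.2 A threshold rule

For the matching upper bound, consider any list of errors. Fix $\epsilon>0$, put $\beta=2(1+\epsilon)^2$, and define

$$
k_1=\beta L,\qquad k_j=\beta\big[L+\ln_+(\lambda_j/z_1^2)\big]\quad(j\ge2),
$$

where $\ln_+=\max(\ln,0)$. Each $k_j$ is independent of $z_j$. Let $S_j=\{z_j^2\le k_j\lambda_j\}$ and $\omega_j=1_{S_j}/\lambda_j$. The right side of Eq. (9) becomes

$$
1+\sum_ja_j\Big\{\frac{t^2}{\lambda_j^2}E[\xi_j^2;S_j]+E[\xi_j^2;S_j^c]\Big\}. \tag{24}
$$

For the first term in braces, we claim that

$$
\frac t{\lambda_j}E[\xi_j^2;S_j]\le(1+\epsilon)^2c_*L+C_\epsilon. \tag{25}
$$

This is immediate for $t\le\lambda_j$. For $t>\lambda_j$, the event $S_j$ implies $\xi_j^2\le k_j\lambda_j/t$, so the left side is at most $c_*Ek_j/2$ by the definition of $c_*$. In this case $\ln_+(\lambda_j/z_1^2)\le|\ln\xi_1^2|$, and the claim follows.

For the second term, we claim that

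$$
E[\xi_j^2;S_j^c]\le C_\epsilon\,x/\lambda_j. \tag{26}
$$

This is immediate for $t\ge\epsilon\lambda_j$. Otherwise $S_j^c$ implies $\xi_j^2>k_j/(1+\epsilon)$. Since $E[\zeta^2e^{\zeta^2/(2+2\epsilon)}]$ is finite, the left side is at most $C_\epsilon Ee^{-k_j/\beta}$. By Eq. (7), the last expectation is $e^{-L}\le x/\lambda_1$ for $j=1$, and at most $e^{-L}(\lambda_1+t)/\lambda_j\le x/\lambda_j$ for $j\ge2$.

Inserting Eqs. (25) and (26) into Eq. (24) and using Eq. (11), we find $R^*\le(1+\epsilon)^2c_*L+C_\epsilon$ for every list. Since $\epsilon$ is arbitrary, this combines with Eq. (23) and Result 4 to give:

> **Result 6.** There are universal $c,C>0$ such that, for all $0<p<1$,
> $$1+c\ln\frac1{1-p}\le\bar R(p)\le1+C\ln\frac1{1-p}.$$
> As $p\to1$, one has $\bar R(p)=(c_*+o(1))\ln\frac1{1-p}$.

## 7 The role of control measurements

Three cases illustrate the formula for $F$. We write $\asymp$ for equality up to universal factors.

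*No dominant experiment.* If $p\le1/2$, the price of $\delta_\alpha$ is bounded, whatever the number and quality of the other experiments. At $p=1/2$ the PDG price is at least $N/4$, by Result 1. With two equally precise leaders, $p<1/2$, yet the price under Eq. (5) is unbounded when $N>\max(\alpha,4)$, by Result 2. Both existing prescriptions can thus miss the optimum by an arbitrarily large factor.

*Equal controls.* Suppose that the leader is checked by $M\ge2$ experiments of equal precision. Then $V_3\le2V_2$, and $n(LV_2)$ differs from $ML/(M+L)$ by at most one. Hence

$$
R^*\asymp1+\min(L,M).
$$

*One good control and many weak ones.* Suppose that $\sigma_3^2\ge LV_3$. Then $n(LV_3)\ge L/2$, so Eq. (4) is sharp and

$$
R^*\asymp1+L\sqrt{V_2/V_3}.
$$

If the second experiment has $\sigma_2\le\sqrt{V_3}/L$, the price is bounded even when $p$ is arbitrarily close to one. Two lists with the same $N$ and the same $p$ can therefore have lowest prices of order $1$ and of order $L$.

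## 8 Relations to other work

Equations (8) and (9) are Rukhin's [4]. He divides the excess variance of an estimator by that of the unweighted mean, and for nearly equal errors this leads to a minimax problem of the Stein type. We divide instead by the variance attainable with known $\tau$. The unweighted mean can then be arbitrarily bad, and the difficulty moves to very unequal errors.

Armstrong, Kline and Sun [6], building on Bickel [8], minimize a worst-case risk ratio when a precise but possibly biased estimator is combined with an unbiased one. The limit in Section 6.1 resembles their problem, with a Gaussian bias in place of a bounded one. Logarithmic costs of adaptation, and threshold rules that attain them, are familiar in that literature and elsewhere [6,7,9]. Here no measurement is known to be free of a shift, and the scatter among the controls also carries information about $\tau$. Equation (2) measures how much of the logarithm this information removes. The problem in which all the individual variances are unknown is a different one; see Ref. [10].

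Priors that are powers of $s_0^2+\tau^2$, for some reference variance $s_0^2$, are classical [11,12]. What Result 5 adds is that the choice $s_0=\sigma_1$, with $\alpha>6$, is optimal up to a constant for all lists of errors at once. The use of tests together with prior mass near the true value, as in Section 5.1, goes back to Schwartz [13].

## 9 Conclusions and outlook

In the Gaussian hierarchical model, the lowest price for not knowing $\tau$ is $1+F$ up to a universal factor. It grows at most logarithmically with the dominance of the best experiment. The much larger losses in Result 2 come from the hyper-prior, and they are removed by replacing its geometric mean with a minimum and taking $\alpha>6$.

The constants in Results 3 to 5 have not been optimized, so these results do not rank the methods numerically on a particular small data set. The sharp constant $c_*$ was reached with threshold rules, and we have not shown that $\delta_\alpha$ attains it. The coverage of the intervals obtained from Eq. (6), and the extension to correlated errors, remain to be studied.
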